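# Optimal Convergence Rates for Invariant Graph Networks in the Edge Probability Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An Invariant Graph Network (IGN) applied to a 0-1 graph sampled from a graphon need not converge to the same network applied to the graphon. The known remedy is edge smoothing, which estimates the edge probabilities first. In this paper, we ask how accurately *any* method can recover the output of the continuous network. The graphon is $\alpha$-Hölder in $d$ latent dimensions, $\beta=\alpha/d$, and degrees are of order $n^s$.

We first show that the optimal error over all IGNs is of order $(\log n/n^s)^{\beta/(1+2\beta)}$. We also find the optimal rate, up to logarithms, for IGNs without diagonal operations.

Our main result concerns networks without diagonal operations and with a smooth activation. For these, edge smoothing can be beaten by a polynomial factor. If $s>1/2$ and $s\beta>1/4$, one graph gives an estimate that agrees up to $o(n^{-1/2})$ with the network run on the true edge probabilities. If $s<1/2$ or $s\beta<1/4$, then for a one-layer network every estimator is polynomially slower than $n^{-1/2}$. We find the exact exponent at every $s$ for all $\beta\ge1/4$. On dense graphs it is attained in polynomial time by repeated maximum-weight matching.

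## 1 Introduction

A graph neural network has the same parameters on graphs of every size, and these parameters also define a continuous network $\Phi_c$ on graphons. For spectral networks, the discrete output on a graph sampled from $W$ converges to $\Phi_c(W)$ (Keriven et al., 2020; Ruiz et al., 2020). Cai and Wang (2022) showed that this fails for the more expressive IGNs of Maron et al. (2019). An IGN applies nonlinearities to single entries, and a nonlinear function of a Bernoulli variable is a biased estimate of the same function of its mean. They restored convergence for a subclass, IGN-small, by edge smoothing. They asked about general IGNs, and about convergent variants with the same power.

Behind these questions is a statistical one: how well does one 0-1 graph determine $\Phi_c(W)$, and is it necessary to estimate the edge probabilities? Even $\iint W^2$ is a nontrivial case. It is the probability that two independent draws of the same edge are both present, and the graph contains only one draw.

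**Contributions.** We find that the answer depends on the architecture. Table 1 gives the exponent $e$ in the optimal error $n^{-e+o(1)}$. Each upper bound holds for every network in the class, of any order and depth. Each lower bound holds for a single network of order two and for all estimators.

*Table 1: Optimal exponents.*

| Networks | Exponent | Lipschitz graphons, dense graphs |
|---|---|---|
| All IGNs (Theorem 1) | $\frac{s\beta}{1+2\beta}$ | $\frac1{d+2}$ |
| Diagonal-free (Theorem 2) | $\min\{\frac s2,\frac{\beta(1+s)}{2+2\beta}\}$ | $\frac1{d+1}$ |
| Diagonal-free and smooth (Theorem 3) | $\min\{\frac12,s,\frac{\beta(1+2s)}{1+2\beta}\}$, for $\beta\ge\frac{s}{2+2s}$ | $\frac12$ if and only if $d\le4$ |

The last row is the main result. It rests on the fact that grouping similar vertices is easier than estimating their edge probabilities. Given the groups, we run the original network on a few coarsened graphs and take a fixed linear combination of the outputs.

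We also determine the boundary of the region where the rate $n^{-1/2}$ is possible. For $\beta<s/(2+2s)$ we prove upper and lower bounds, but we do not determine the exponent.

## 2 Related Work

One line of work concerns limits of expressive networks. Keriven et al. (2021) treat networks with node identifiers. Herbst and Jegelka (2025) introduced the diagonal-free networks under the name Invariant Graphon Networks. They showed that these lie in IGN-small and retain the power of the Weisfeiler–Leman hierarchy. They also showed that outputs on raw graphs transfer across sizes, although they need not approach $\Phi_c(W)$. Keriven and Viegas (2026) extract the rate $n^{-1/4}$ from the analysis of Cai and Wang when the edge weights are observed. We know of no earlier minimax bounds for recovering the output of a general continuous IGN from a 0-1 graph.

A second line concerns the estimation of edge probabilities. The optimal mean squared error is due to Gao et al. (2015) and Klopp et al. (2017). It gives no control of the diagonal, which general IGNs read. Zhang et al. (2017) use codegrees to find similar vertices, as our matching algorithm does. Densities of simple graphs can be estimated by counting (Bickel et al., 2011), but densities of multigraphs have no such direct estimator.

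A third line concerns functionals in classical nonparametric models, where the sample points are observed. Bickel and Ritov (1988) and Birgé and Massart (1995) found a smoothness threshold for root-$n$ estimation. Lepski et al. (1999) treated the $L_1$ norm. Our Theorem 2 combines their method with known graphon estimators, and we include it as the benchmark for Theorem 3.

We borrow several tools. Our bias correction is the generalized jackknife (Schucany et al., 1971). The lower bounds use truncated second moments, as in Banks et al. (2016), and Poissonized moment matching, as in Wu and Yang (2019). They also use the comparison with erasure channels of Polyanskiy and Wu (2020).

## 3 Preliminaries

### 3.1 Notations

**Graphons.** Fix $\alpha\in(0,1]$, $d\ge1$ and $L>0$, and put $\beta=\alpha/d$. Let $\mathcal W$ be the set of symmetric functions $W:[0,1]^d\times[0,1]^d\to[0,1]$ with
$$|W(x,y)-W(x',y)|\le L|x-x'|^\alpha .$$

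**Edge probability model.** Fix $s\in(0,1]$, and put $\rho=n^{s-1}$ and $D=n\rho=n^s$. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]^d$. Let $\theta_{ij}=W(u_i,u_j)$, including for $i=j$. We observe a symmetric matrix $A$ with zero diagonal whose entries $A_{ij}\sim\mathrm{Ber}(\rho\theta_{ij})$, $i<j$, are conditionally independent. The factor $\rho$ is known, and $X=A/\rho$. There are no node features. The graph model of Cai and Wang is the case $\alpha=d=s=1$.

**Norms.** For a tensor, $\|\cdot\|_p$ is the $L_p$ norm under the uniform probability measure on its entries. The Frobenius norm $\|\cdot\|_F$ and its inner product are not normalized. A *slice* of a tensor is obtained by setting some groups of its indices equal; the tensor itself counts as a slice. We write $\|\cdot\|_{\rm pn}$ for the largest $\|\cdot\|_1$ norm of a slice. This is an $L_1$ form of the partition-norm of Cai and Wang.

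**Other conventions.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the network and on all fixed parameters, but not on $n$ or $W$. We assume that $n$ is large.

### 3.2 Invariant Graph Networks

An IGN alternates linear equivariant layers, with constant biases, and a pointwise Lipschitz activation. Its input is a matrix, and we take its output to be a scalar. Cai and Wang showed that every basis element of a linear layer is a composition of five operations:

- taking a slice;
- averaging over an axis;
- permuting axes;
- replicating along a new axis;
- placing a tensor on a slice of a zero tensor.

We write $\Phi_d$ for the network on matrices. The continuous network $\Phi_c$ acts on pointwise defined functions, with integrals in place of averages.

**Definition 1.** An IGN is *diagonal-free* if its linear layers use only averaging, permuting and replicating. It is *smooth* if its activation is $C^\infty$ and each derivative of positive order is bounded.

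Any $C^\infty$ activation can be changed outside a compact interval to meet this condition, without changing $\Phi_c$ on graphons. Thus smooth diagonal-free IGNs compute $\iint f(W)$ for every smooth $f$. With the square activation they also compute all multigraph homomorphism densities.

**Definition 2.** The *minimax convergence error* of $\Phi$ is
$$R_n(\Phi)=\inf_T\sup_{W\in\mathcal W}\mathbb E|T(A)-\Phi_c(W)|,$$
where $T$ ranges over all randomized estimators.

Our lower bounds use three networks of order two:
$$\Phi^{\rm tr}_c(W)=\int W(x,x)\,dx,\qquad \Phi^{\rm abs}_c(W)=\iint|W-\tfrac12|,\qquad \Phi^{\rm sq}_c(W)=\iint(W-\tfrac12)^2 .$$
The first is linear. The second is a diagonal-free ReLU network. The third is diagonal-free and smooth.

## 4 Stability and Sampling Error

We need two lemmas, both proved in Appendix A. Part (a) of the first is the stability theorem of Cai and Wang with $L_1$ in place of $L_2$.

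**Lemma 1 (Stability).**

(a) Every IGN satisfies $|\Phi_d(Y)-\Phi_d(Y')|\lesssim\|Y-Y'\|_{\rm pn}$.

(b) If $\Phi$ is diagonal-free, the same holds with $\|Y-Y'\|_1$. Moreover, $\Phi_d(Y)$ is unchanged when each entry of $Y$ is replaced by a constant $g\times g$ block.

(c) If $\Phi$ is also smooth, its $q$-th derivative satisfies
$$|\nabla^q\Phi_d(Y)[H_1,\dots,H_q]|\le C_q\prod_i\|H_i\|_{p_i}\quad\text{whenever }\sum_i1/p_i\le1 .$$

All constants are independent of the matrices and their size.

**Lemma 2 (Sampling error).** Every IGN satisfies $\mathbb E|\Phi_d(\theta)-\Phi_c(W)|\lesssim n^{-1/2}$. If $\Phi$ is diagonal-free and smooth, there is a uniformly bounded function $\varphi_W$ of mean zero such that
$$\mathbb E\Big|\Phi_d(\theta)-\Phi_c(W)-\frac1n\sum_i\varphi_W(u_i)\Big|\lesssim\frac1n .$$

## 5 Convergence after Edge Smoothing

### 5.1 General IGNs

**Theorem 1.** Let $r_n=(\log n/D)^{\beta/(1+2\beta)}$. There is a matrix estimator $\hat\theta$, not depending on the network, such that every IGN satisfies
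$$\sup_{W\in\mathcal W}\mathbb E|\Phi_d(\hat\theta)-\Phi_c(W)|\lesssim r_n .$$
Conversely, $R_n(\Phi^{\rm tr})\gtrsim r_n$.

In the model of Cai and Wang, the optimal rate is therefore $(\log n/n)^{1/3}$.

The difficulty is the diagonal of $\theta$. It is never observed, and we do not know which entries lie near it in the latent space. Suppose that $\theta$ is nearly constant on the blocks of one partition and $\hat\theta$ on those of another, with averaging matrices $P$ and $Q$. The two partitions may be unrelated. Still, every entry of $(I-P)(\hat\theta-\theta)(I-Q)$ is small. The rest of $\hat\theta-\theta$ consists of averages, which can be checked against the data. Appendix C gives the proof.

### 5.2 Diagonal-free IGNs

**Theorem 2.** Every diagonal-free IGN satisfies
$$R_n(\Phi)\lesssim (nD)^{-\beta/(2+2\beta)}+\sqrt{\log n/D},$$
and edge smoothing attains this bound. Conversely,
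$$R_n(\Phi^{\rm abs})\gtrsim \frac{(nD)^{-\beta/(2+2\beta)}}{\log n}+D^{-1/2}.$$

Up to logarithms, this is the rate for estimating $\theta$ itself. To improve its exponent, one has to give up the plan of estimating $\theta$ and then applying stability.

## 6 Convergence beyond Edge Smoothing

### 6.1 Main Result

Put
$$\kappa=\min\Big\{\frac12,\ s,\ \frac{\beta(1+2s)}{1+2\beta}\Big\}.$$

**Theorem 3.** Let $\Phi$ be a smooth diagonal-free IGN.

(a) If $s>1/2$ and $s\beta>1/4$, there is an estimator $T$ with
$$\sup_{W\in\mathcal W}\mathbb E|T-\Phi_d(\theta)|=o(n^{-1/2}).$$
In particular $R_n(\Phi)\lesssim n^{-1/2}$, and $\sqrt n\,(T-\Phi_c(W))$ converges in law to $N(0,\int\varphi_W^2)$ for every $W\in\mathcal W$.

(b) If $s<1/2$ or $s\beta<1/4$, then $R_n(\Phi^{\rm sq})\gtrsim n^{-1/2+c}$ for some $c>0$.

(c) If $\beta\ge s/(2+2s)$, then $R_n(\Phi)\le n^{-\kappa+o(1)}$ and $R_n(\Phi^{\rm sq})\gtrsim n^{-\kappa}$.

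(d) If $\beta<s/(2+2s)$, then $R_n(\Phi)\le n^{-\beta(1+s)+o(1)}$.

(e) If $s=1$, then for every $\varepsilon>0$ a polynomial-time estimator has expected error $O(n^{-\min\{1/2,2\beta\}+\varepsilon})$. It does not use $\alpha$, $d$ or $L$.

For example, take dense graphs and Lipschitz graphons with $d=3$. The edge probabilities can be estimated only at rate $n^{-1/4}$. Yet every smooth diagonal-free network can be evaluated, to first order, as accurately as if they were known.

### 6.2 Coarsening and Extrapolation

Fix a power of two $r$, and let the group size $g$ be a power of two with $r\le g\le n^{2/3}$. Choose disjoint vertex sets $V_1,V_2$ whose sizes are multiples of $g$, with $n_1\asymp n/\log n$ and $n_2=n-O(n/\log n)$. Let $\theta'$ be the restriction of $\theta$ to $V_2\times V_2$.

1. **Group.** Using only the edges between $V_2$ and $V_1$, partition $V_2$ into $m=n_2/g$ groups of size $g$. Let $P$ be the matrix that averages within groups.
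2. **Coarsen.** For each unordered pair of distinct groups $a,b$, independently split their $g^2$ vertex pairs into $r$ equal parts, uniformly at random. Let $Y^l_{ab}=Y^l_{ba}$ be the average of $X$ over part $l$. Put $Y^l_{aa}=0$.
3. **Extrapolate.** Output
$$T=\sum_{j=1}^r\omega_j\,\Phi_d\Big(\frac{Y^1+\dots+Y^j}{j}\Big),\qquad \omega_j=\prod_{i\le r,\ i\ne j}\frac{j}{j-i}.$$

The *distortion* of the grouping is $\Delta=\|\theta'-P\theta'P\|_2^2$.

**Proposition 1 (Extrapolation).** If $g^2\rho\ge1$, then
$$\mathbb E|T-\Phi_d(\theta')|\lesssim \mathbb E\Delta+g/n+(g^2\rho)^{-(r+1)/2}.$$

Stability alone would give $\sqrt\Delta$ and the noise level $(g^2\rho)^{-1/2}$. Permutation invariance removes the first-order effect of grouping, which replaces $\sqrt\Delta$ by $\Delta$. Extrapolation raises the noise level to any fixed power. We can therefore use groups much smaller than those of an optimal graphon estimator.

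**Proposition 2 (Grouping).** Let $\beta'=\min\{2\beta,1\}$, and suppose that $g^2\rho\ge n^{c}$ for a fixed $c>0$.

(a) There is a grouping rule with
$$\mathbb E\Delta\lesssim\Big[(g/n)^{\beta'}+\frac1D+\frac{\sqrt n}{gD}\Big]\log^2n .$$

(b) If $s=1$, then $\log_2g$ rounds of maximum-weight perfect matching give
$$\mathbb E\Delta\lesssim g^2\big[(g/n)^{\beta'}+n^{-1/2}\log n\big].$$

Codegrees estimate inner products of distinct rows of $\theta$. They do not estimate the squared norms of rows, whose average is essentially the unknown $\iint W^2$. Both rules avoid this problem by comparing partitions in which every row appears exactly once, so that the unknown norms cancel.

### 6.3 Negative Results

**Proposition 3.** The following bounds hold.

(i) $R_n(\Phi^{\rm sq})\gtrsim n^{-1/2}+D^{-1}$.

(ii) If $(2s-1)/4<\beta\le s$, then $R_n(\Phi^{\rm sq})\gtrsim(nD^2)^{-\beta/(1+2\beta)}$.

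(iii) If $\beta<1/4$, then $R_n(\Phi^{\rm sq})\gtrsim n^{-6\beta/(1+8\beta)-\varepsilon}$ for every $\varepsilon>0$.

Part (ii) hides a random block pattern in an Erdős–Rényi graph. Part (iii) needs a different idea, because in dense graphs codegrees expose vertices that share a block. We compare two structured models with different numbers of communities. Their block sizes have equal power sums, so small connected sets of observations have the same law in both. We then show that the graph reveals no more than a collection of such sets. The three propositions are proved in Appendix D.

### 6.4 Proof of Theorem 3

Fix a small $\varepsilon>0$. Take $r\ge1/\varepsilon$ and
$$g\asymp n^\varepsilon\max\{n^{1/2-s+\kappa},\rho^{-1/2}\}.$$
Then $g^2\rho\gtrsim n^{2\varepsilon}$. Propositions 1 and 2(a) give
$$\mathbb E|T-\Phi_d(\theta')|\lesssim\big[(g/n)^{2\beta}+g/n+n^{-s}+n^{-\kappa-\varepsilon}\big]\log^2n. \tag{1}$$

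The condition $\beta\ge s/(2+2s)$ is equivalent to $\kappa\ge s/2$. In that case $g/n\asymp n^{\varepsilon-(1/2+s-\kappa)}$. The definition of $\kappa$ gives $1/2+s-\kappa\ge1/2$ and $2\beta(1/2+s-\kappa)\ge\kappa$. So (1) is $O(n^{-\kappa+3\varepsilon})$, and Lemma 2 yields the upper bound in (c).

In the other case $g/n\asymp n^{\varepsilon-(1+s)/2}$ and $\kappa\ge\beta(1+s)$, which gives (d).

Under the hypotheses of (a), we have $\kappa=1/2$ and $g/n\asymp n^{\varepsilon-s}$. Thus (1) is $o(n^{-1/2})$ for small $\varepsilon$. The averages of $\varphi_W(u_i)$ over $V_2$ and over all vertices differ by $o(n^{-1/2})$ in $L_2$. Lemma 2 and the central limit theorem now give (a).

For (e), use Proposition 2(b) with $g\asymp n^{\varepsilon/4}$ and $r\ge4/\varepsilon$.

The lower bound in (c) follows from Proposition 3(i) unless $\kappa<\min\{1/2,s\}$. In that case $\beta<s<1$. Also $\beta\ge s/(2+2s)>(2s-1)/4$, so Proposition 3(ii) applies.

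Finally, consider (b). If $\beta\ge1/4$, then (c) applies and $\kappa<1/2$. If $\beta<1/4$, then $6\beta/(1+8\beta)<1/2$, and we use Proposition 3(iii). ∎

## 7 Conclusion

We have studied how fast the output of a continuous IGN can be recovered from one 0-1 graph. Suitable edge smoothing is optimal for the class of all IGNs, and optimal up to logarithms for the diagonal-free class. For smooth diagonal-free networks, coarsening and extrapolation do better, and the rate $n^{-1/2}$ has its threshold at $\min\{2s,4s\beta\}=1$.

Two questions remain. The first is the exact exponent for $\beta<s/(2+2s)$. The second is the best rate in polynomial time, since the estimators in Theorems 1 and 2 and Proposition 2(a) search over all partitions.

## A Missing Proofs from Section 4

**Proof of Lemma 1.** (a) None of the five operations increases $\|\cdot\|_{\rm pn}$:

- A slice of a slice is a slice.
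- A slice of an average is the average of a slice.
- After permuting or replicating, each slice has the same norm as a slice of the original tensor.
- After padding with zeros, each slice consists of a slice of the original tensor and further zeros.

Apply this to differences, layer by layer, and use that the activation is Lipschitz.

(b) Averaging, permuting and replicating do not increase any $\|\cdot\|_p$. They and the activation commute with replacing each index by $g$ copies.

(c) We show by induction that every channel $Z(Y)$ satisfies
$$\|\nabla^qZ[H_1,\dots,H_q]\|_p\lesssim\prod_i\|H_i\|_{p_i}\quad\text{for }1/p=\sum_i1/p_i\le1 .$$
Linear layers preserve this bound. The $q$-th derivative of $\sigma(Z)$ is the sum, over partitions $\pi$ of $[q]$, of
$$\sigma^{(|\pi|)}(Z)\prod_{B\in\pi}\nabla^{|B|}Z[(H_i)_{i\in B}].$$
Hölder's inequality completes the induction. ∎

**Proof of Lemma 2.** Let $Z_d$ and $Z_c$ be corresponding channels of the two networks. The function $Z_c$ is uniformly bounded. We claim that $\mathbb E|Z_d(I)-Z_c(u_I)|\lesssim n^{-1/2}$ for every index tuple $I$, including tuples with repeats.

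The $u_i$ are almost surely distinct, so $I$ and $u_I$ have the same equality pattern. Hence only averaging introduces a new error, namely
$$\frac1n\sum_iZ_c(u_I,u_i)-\int Z_c(u_I,z)\,dz .$$
The terms with $i$ in $I$ contribute $O(1/n)$. The others are independent given $u_I$. This proves the claim.

In the smooth diagonal-free case, we prove by induction that
$$Z_d(I)=Z_c(u_I)+\frac1n\sum_j\varphi(u_I;u_j)+\mathrm{Rem}_I ,$$
where $\varphi$ is bounded, $\int\varphi(x;y)\,dy=0$, and $\mathrm{Rem}_I$ is $O(1/n)$ in $L_p$ for each finite $p$. Note that the middle term is $O(n^{-1/2})$ in each $L_p$.

For the activation, Taylor's theorem gives the claim with $\sigma'(Z_c)\varphi$ in place of $\varphi$. For averaging, the new function is
$$Z_c(x,y)-\int Z_c(x,z)\,dz+\int\varphi(x,z;y)\,dz .$$
Up to $O(1/n)$, the extra remainder is $n^{-2}\sum\tilde\varphi(u_I,u_i;u_j)$. Here the sum runs over distinct $i,j$ outside $I$, and $\tilde\varphi$ is bounded and centered in each of its last two arguments. In its $p$-th moment, for even $p$, only terms in which every index occurs at least twice survive. There are $O(n^p)$ such terms, so the $L_p$ norm is $O(1/n)$. The remaining operations are immediate. ∎

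## B Probabilistic Tools

**Bernstein's inequality.** Let $\xi_e$ be independent and centered, with $|\xi_e|\le1/\rho$ and variance at most $1/\rho$. For fixed coefficients $B$, with probability at least $1-2e^{-x}$,
$$|\langle B,\xi\rangle|\lesssim\|B\|_F\sqrt{x/\rho}+\|B\|_\infty\,x/\rho. \tag{2}$$
Given the latent points, this applies to the entries of $X-\theta$ above the diagonal.

**Two priors.** Suppose that under two priors on $\mathcal W$, with probability $1-o(1)$, the values of $\Phi_c$ lie in two intervals at distance $h$. Suppose also that the two laws of the graph have total variation distance at most $1/2$. Thresholding an estimator gives a test, so $R_n(\Phi)\gtrsim h$.

We may reveal extra information to the observer. We may also use a random number of vertices that is at least $n$ with probability $1-o(1)$, since the observer can keep the first $n$.

**Bumps.** Fix a nonzero Lipschitz function $\psi:[0,1]^d\to[-1,1]$ that vanishes on the boundary and is odd under $x_1\mapsto1-x_1$. Take cubes with disjoint interiors and volumes at least $v$. Let $\psi_a$ be the rescaled copy of $\psi$ on cube $a$, extended by zero. For a symmetric array with $|S_{ab}|\le1$, put
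$$W=\tfrac12+\delta G,\qquad G(x,y)=\sum_{a,b}S_{ab}\psi_a(x)\psi_b(y). \tag{3}$$
The function $G(\cdot,y)$ is bounded by $1$ and is $O(v^{-1/d})$-Lipschitz. Thus $W\in\mathcal W$ if $\delta\le cv^\beta$ for a small constant $c$.

**Second moments.** Let $\mathbb P_0$ be the law for $W\equiv1/2$, and let $\epsilon_{ij}$ be $A_{ij}$ standardized under $\mathbb P_0$. Given $G$ and the latent points, the likelihood ratio of (3) is
$$\prod_{i<j}\big(1+\sqrt t\,G(u_i,u_j)\epsilon_{ij}\big),\qquad t=\frac{4\rho\delta^2}{2-\rho}\le4\rho\delta^2 .$$
Let $\mathcal G$ be an event of probability $1-o(1)$ for the latent points. Let $\Lambda$ be the likelihood ratio multiplied by $1_{\mathcal G}$ and averaged over $(G,u)$. Then
$$\mathbb E_0\Lambda^2=\mathbb E\Big[1_{\mathcal G}(u)1_{\mathcal G}(u')\prod_{i<j}\big(1+tG(u_i,u_j)G'(u_i',u_j')\big)\Big], \tag{4}$$
where $(G',u')$ is an independent copy on the same vertex set. If (4) is at most $3/2$, then Cauchy–Schwarz shows that the total variation distance from $\mathbb P_0$ is eventually below $1/2$.

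Finally, call an edge set of a multigraph *even* if all its degrees are even. An even set is an edge-disjoint union of cycles, so
$$\sum_{H\text{ even}}t^{|H|}\le\exp\Big(\sum_{\text{cycles }C}t^{|C|}\Big). \tag{5}$$

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 1

Divide the latent space into $k\asymp(D/\log n)^{1/(1+2\beta)}$ equal cubes. Then $k^{-\beta}\asymp\sqrt{k\log n/D}\asymp r_n$. Let $h\asymp k^{-\beta}$ be $L$ times the $\alpha$-th power of their diameter.

**Upper bound.** Let $\mathcal P$ be the set of averaging matrices of partitions of $[n]$ into $k$ parts, each of size at least $n/(2k)$. Let $\Theta$ be the set of symmetric $Y\in[0,1]^{n\times n}$ such that $\|Y-QY\|_\infty\le h$ for some $Q\in\mathcal P$. Define
$$\mathcal N(E)=\max_{P,Q\in\mathcal P}\|PE+EQ-PEQ\|_{\rm pn},\qquad \hat\theta\in\arg\min_{Y\in\Theta}\mathcal N(X-Y).$$

With probability $1-O(1/n)$, the partition of the vertices by cubes gives some $P\in\mathcal P$, and then $\theta\in\Theta$. Let $Q$ witness $\hat\theta\in\Theta$. The entries of $(I-P)\theta$ and $\hat\theta(I-Q)$ are at most $h$ in absolute value. Hence $\|(I-P)(\hat\theta-\theta)(I-Q)\|_\infty\le4h$. Since $\mathcal N$ is a seminorm,
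$$\|\hat\theta-\theta\|_{\rm pn}\le4h+\mathcal N(\hat\theta-\theta)\le4h+2\mathcal N(X-\theta).$$

The diagonal of $X-\theta$ contributes $O(k/n)$ to $\mathcal N$. Let $\xi$ be its off-diagonal part. We bound the two slices of $P\xi$, $\xi Q$ and $P\xi Q$, uniformly over $P,Q\in\mathcal P$.

For the diagonal slice, the norm of $P\xi Q$ is $\max_S\langle PSQ,\xi\rangle/n$, over diagonal sign matrices $S$. We have $\|PSQ\|_F\le\sqrt k$ and $\|PSQ\|_\infty\le2k/n$. These bounds also hold when one of $P,Q$ is replaced by $I$. There are $e^{O(n\log n)}$ choices, so (2) with $x\asymp n\log n$ gives $O(\sqrt{k\log n/D})$.

For the full slice, $\|P\xi\|_1=\max_B\langle B,\xi\rangle/n^2$, over the $2^{kn}$ sign matrices with $PB=B$. Now (2) with $x\asymp nk\log n$ gives the same bound. Also $\|\xi Q\|_1=\|Q\xi\|_1$ and $\|P\xi Q\|_1\le\|P\xi\|_1$.

These bounds hold with probability $1-O(1/n)$, and always $\|\hat\theta-\theta\|_{\rm pn}\le1$. Thus $\mathbb E\|\hat\theta-\theta\|_{\rm pn}\lesssim r_n$. Lemmas 1(a) and 2 finish the proof.

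**Lower bound.** Compare $W\equiv1/2$ with (3), taking $S$ to be the identity and $\delta=ck^{-\beta}$. The values of $\Phi^{\rm tr}_c$ differ by $\delta\int\psi^2\asymp r_n$, and $t\lesssim c^2k\log n/n$.

Use a Poisson number of vertices with mean $2n$. Let $\mathcal G$ be the event that each cube has at most $4n/k$ points. In (4), classify vertex $i$ by the pair of cubes containing $u_i$ and $u_i'$. The $k^2$ class sizes are independent Poisson variables with mean $\lambda=2n/k^2$. A class of size $j$ contributes the factor
$$f_j=\mathbb E\prod_{i<i'\le j}(1+ty_iy_{i'}),$$
where the $y_i\in[-1,1]$ are independent and symmetric. Only even edge sets survive the expectation. So (5) gives
$$f_j\le1+4j(j-1)(j-2)t^3\qquad\text{if }tj\le1/2. \tag{6}$$

For $1/(2t)<j\le4n/k$, we have $f_j\le e^{tj^2/2}\le k^{j/4}$ if $c$ is small, because $\log k\asymp\log n$. The probability of such a size is at most $(e\lambda/j)^j\le(2e\lambda t)^j\le k^{-3j/4}$.

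Since $t\to0$ and $\lambda t\lesssim\log n/k$, each class contributes at most
$$1+4\lambda^3t^3+\sum_{j>1/(2t)}k^{-j/2}=1+o(k^{-2}).$$
Hence (4) is at most $1+o(1)$. ∎

### C.2 Proof of Theorem 2

Use $k\asymp(nD)^{1/(2+2\beta)}$ equal cubes.

**Upper bound.** Klopp et al. (2017) prove the following oracle inequality. Suppose that edges are independent, with probabilities at most $\rho$. Fit a $k$-class block matrix with entries in $[0,\rho]$ by least squares. Its expected mean squared error off the diagonal is at most a constant times the sum of the best $k$-class approximation error and $\rho(k^2/n^2+\log k/n)$.

Dividing this estimator by $\rho$ gives
$$\mathbb E\|\hat\theta-\theta\|_2^2\lesssim k^{-2\beta}+\frac{k^2}{nD}+\frac{\log n}{D}.$$
Now apply Lemmas 1(b) and 2.

**Lower bound.** First take $G(x,y)=\psi(x)\psi(y)$ and $\delta^2=c/D$, with exactly $n$ vertices. Then (4) equals $f_n$, which is at most $3/2$ by (6) if $c$ is small. Therefore
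$$R_n(\Phi^{\rm abs})\gtrsim D^{-1/2},\qquad R_n(\Phi^{\rm sq})\gtrsim D^{-1}. \tag{7}$$

Next let $J=\lceil\log n\rceil$. There are two laws on $[-1,1]$ whose first $J$ moments agree and whose mean absolute values differ by $\gtrsim1/J$ (Lepski et al., 1999; Cai and Low, 2011). In (3), take $\delta=ck^{-\beta}$ and $S_{aa}=0$, and draw $S_{ab}$, $a<b$, independently from one of these laws. The means of $\Phi_c^{\rm abs}$ differ by $\gtrsim\delta/J$, and its standard deviations are $O(\delta/k)$.

Reveal the latent points. With probability $1-o(1)$, each pair of cubes carries $N\le4n^2/k^2$ vertex pairs, and $Nt\le1$ for small $c$. Expand the two likelihood ratios for one pair of cubes in the orthonormal products of the $\epsilon_{ij}$. The terms of degree at most $J$ agree, so the squared $L_2$ distance is at most $4\sum_{j>J}(Nt)^j/j!$. Different pairs of cubes are independent. The total variation distance is thus $O(k^2/\sqrt{J!})+o(1)=o(1)$. ∎

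## D Missing Proofs from Section 6

### D.1 Proof of Proposition 1

Condition on the latent points and on $P$. The edges within $V_2$ remain independent with their original probabilities.

**The effect of grouping.** Let $\bar\theta=P\theta'P$ and $H=\theta'-\bar\theta$. Permutations within groups fix $\bar\theta$, so they leave the linear form $\nabla\Phi_d(\bar\theta)$ invariant. We may therefore replace $H$ in $\nabla\Phi_d(\bar\theta)[H]$ by its average over these permutations. That average vanishes between distinct groups and is bounded by $1$ within a group. So its $\|\cdot\|_1$ norm is at most $1/m$. Taylor's theorem and Lemma 1(c) give
$$|\Phi_d(\theta')-\Phi_d(\bar\theta)|\lesssim\Delta+1/m .$$

Let $M$ be the $m\times m$ matrix of block means, with its diagonal set to zero. By Lemma 1(b), $|\Phi_d(\bar\theta)-\Phi_d(M)|\lesssim1/m$.

**Bias.** The matrices $\xi_l=Y^l-M$ are exchangeable. Given the random splits, they are independent, with means $\zeta_l$. These means satisfy $\mathbb E\zeta_l=0$ and $\|\zeta_l\|_\infty\le1$. Jensen's inequality gives $\mathbb E\|\zeta_l\|_2^2\le\Delta$. Since $g^2\rho\ge1$, Rosenthal's inequality gives
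$$\mathbb E\|\xi_l\|_{r+1}^{r+1}\lesssim\Delta+(g^2\rho)^{-(r+1)/2}. \tag{8}$$

Expand $\Phi_d(M+(\xi_1+\dots+\xi_j)/j)$ at $M$ to order $r$. By Lemma 1(c), the expected remainder is bounded by a constant times the right side of (8). By exchangeability, the expected term of order $q\le r$ is
$$\frac1{q!\,j^q}\sum_\pi j(j-1)\cdots(j-|\pi|+1)\,a_\pi .$$
Here $\pi$ ranges over partitions of $[q]$, and $a_\pi=\mathbb E\nabla^q\Phi_d(M)[\xi_{l_1},\dots,\xi_{l_q}]$ for any indices with equality pattern $\pi$.

This expression is a polynomial in $1/j$ of degree less than $r$. The numbers $\omega_j$ are the Lagrange weights that evaluate such a polynomial at $0$. After extrapolation, only its constant term remains. That term is
$$\frac1{q!}\mathbb E\nabla^q\Phi_d(M)[\xi_1,\dots,\xi_q]=\frac1{q!}\mathbb E\nabla^q\Phi_d(M)[\zeta_1,\dots,\zeta_q].$$
It vanishes for $q=1$. For $q\ge2$ it is $O(\Delta)$, by Lemma 1(c) with exponents $2,2,\infty,\dots,\infty$. Therefore
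$$|\mathbb ET-\Phi_d(M)|\lesssim\Delta+(g^2\rho)^{-(r+1)/2}.$$

**Variance.** The vectors $(Y^l_{ab})_{l\le r}$, $a<b$, are independent and have bounded second moments. By Lemma 1(b), resampling one of them changes $T$ by $O(m^{-2})$ in $L_2$. The Efron–Stein inequality gives $\operatorname{Var}T\lesssim m^{-2}$. Since $1/m\asymp g/n$, the proposition follows. ∎

### D.2 Proof of Proposition 2

We start with two observations.

**Good groupings exist.** If $g$ divides $N$, then any $N$ points of $[0,1]^d$ can be split into groups of size $g$ so that
$$\text{the mean over groups of }(\text{diameter})^{2\alpha}\ \lesssim\ (g/N)^{\beta'}. \tag{9}$$
To see this, take a $(1/d)$-Hölder curve from $[0,1]$ onto the cube. Sort the points by chosen preimages and form consecutive groups. A group whose preimages span length $\ell$ contributes $O(\ell^{2\beta})=O(\ell^{\beta'})$. These lengths sum to at most $1$, so concavity gives (9).

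**The reference set suffices.** Let $\vartheta$ be the restriction of $\theta$ to $V_2\times V_1$, and put $\Delta_1=\|\vartheta-P\vartheta\|_2^2$. By symmetry, $\Delta\le2\|\theta'-P\theta'\|_2^2$. Both $\Delta_1$ and $\|\theta'-P\theta'\|_2^2$ equal half the mean squared distance between two rows drawn independently from the same group. They use the columns $V_1$ and $V_2$, respectively.

Given $u_i$ and $u_j$, the variables $(\theta_{il}-\theta_{jl})^2$, $l\ne i,j$, are i.i.d. in $[0,1]$. Apply the multiplicative Chernoff bounds to both sets of columns, for all $i,j\in V_2$. With probability $1-O(1/n)$, every grouping then satisfies
$$\Delta\lesssim\Delta_1+\log n/n_1 .$$
It remains to bound $\Delta_1$. We condition on the latent points. Events of probability $O(1/n)$ can be ignored, since $\Delta\le1$.

**Proof of (a).** Let $P$ and $Q$ be groupings of $V_2$ and $V_1$ into groups of size $g$. They divide the $N=n_1n_2$ entries into blocks of size $b=g^2$. Call a block *admissible* if the average of $X$ on it is at most $2$. Among pairs $(P,Q)$ whose blocks are all admissible, maximize
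$$\mathcal E(P,Q)=\frac1{b-1}\sum_{\text{blocks }B}\ \sum_{e\ne e'\in B}X_eX_{e'} ,$$
where the inner sum is over ordered pairs. If there is no such pair, choose any grouping.

Write $X=\vartheta+\xi$ on $V_2\times V_1$. Put $H=\vartheta-P\vartheta Q$ and $w=b/(b-1)$. Expanding gives
$$\mathcal E=\|\vartheta\|_F^2+2\langle\xi,\vartheta\rangle-w\|H\|_F^2-2w\langle\xi,H\rangle+\sum_BZ_B,$$
where
$$Z_B=\frac{(\sum_{e\in B}\xi_e)^2-\sum_{e\in B}\xi_e^2}{b-1}.$$
The first two terms of $\mathcal E$ do not depend on the groupings. There are at most $n^n$ pairs $(P,Q)$, so we take $x=2n\log n$ in the following union bounds.

By (2), all pairs satisfy
$$|2w\langle\xi,H\rangle|\le\tfrac12\|H\|_F^2+O(x/\rho).$$

On an admissible block, $\sum\xi_e^2\lesssim b/\rho$ and $|\sum\xi_e|\le2b$. For $y\le2b$, Bernstein's inequality gives $\mathbb P(|\sum\xi_e|>y)\le2e^{-c\rho y^2/b}$. Hence the variables $Z_B1\{B\text{ admissible}\}$ have sub-exponential norm $O(1/\rho)$. For a fixed pair $(P,Q)$ they are independent. Since $\mathbb EZ_B=0$, their means are $O(b\rho^{-2}e^{-cb\rho})$, which is smaller than any power of $n$. Bernstein's inequality for sub-exponential variables now gives
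$$\Big|\sum_BZ_B\Big|\lesssim\rho^{-1}\big(\sqrt{xN/b}+x\big)$$
for all pairs whose blocks are admissible.

The groupings from (9) have $\|H\|_F^2/N\lesssim(g/n_1)^{\beta'}$. Their blocks are all admissible with probability $1-O(1/n)$. Comparing them with the maximizer shows that the maximizer satisfies
$$\Delta_1\le\frac{\|H\|_F^2}{N}\lesssim(g/n_1)^{\beta'}+\frac{x}{N\rho}+\frac1\rho\sqrt{\frac{x}{Nb}} .$$
Substituting $N\asymp n^2/\log n$ proves (a).

**Proof of (b).** For $i\ne j$ in $V_2$, the codegree $n_1^{-1}\sum_{l\in V_1}A_{il}A_{jl}$ estimates the normalized inner product of the rows $\vartheta_i$ and $\vartheta_j$. By Hoeffding's inequality, with probability $1-O(1/n)$ all these estimates have error at most some $\eta\lesssim n^{-1/2}\log n$.

Start with groups of size one. In each round, weight each pair of groups by the average codegree between them. Find a maximum-weight perfect matching, and merge the matched groups.

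Let $z_a$ be the mean row of group $a$. Merging increases $\Delta_1$ by one quarter of the mean of $\|z_a-z_b\|_2^2$ over matched pairs. The sum $\sum_a\|z_a\|_2^2$ does not depend on the matching. Hence the chosen matching minimizes this mean up to an additive error $4\eta$.

To bound the minimum, choose in each group the row nearest to $z_a$, and pair these representatives using (9). By the triangle inequality, the mean of $\|z_a-z_b\|_2^2$ for this matching is at most $6\Delta_1+O((g/n)^{\beta'})$.

One round therefore replaces $\Delta_1$ by at most $\frac52\Delta_1+O((g/n)^{\beta'})+\eta$. Initially $\Delta_1=0$, and $(5/2)^{\log_2g}\le g^2$. ∎

### D.3 Proof of Proposition 3(i) and (ii)

**Part (i).** The bound $D^{-1}$ is in (7). For the other bound, let $\tau_v$ be the quantile function of the density $1+v(2z-1)$ on $[0,1]$. For $0\le v\le1/2$ and small $c$, the graphon $W_v(x,y)=\frac12+c\,\tau_v(x_1)\tau_v(y_1)$ lies in $\mathcal W$. It has $\Phi_c^{\rm sq}(W_v)=c^2(1/3+v/6)^2$.

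The graph is a fixed randomized function of $n$ samples from this density. For $v=0$ and $v=n^{-1/2}$, the $\chi^2$ divergence of these samples is at most $e^{1/3}-1$. So the total variation distance is below $1/2$, and $R_n(\Phi^{\rm sq})\gtrsim n^{-1/2}$.

**Part (ii).** Divide each half of the latent space into $k\asymp(nD^2)^{1/(2+4\beta)}$ equal cubes, and put $g=n/k$. By hypothesis, $g$ grows like a positive power of $n$ and $g^2\lesssim n$.

In (3), let $S_{ab}$ be independent uniform signs for cubes in opposite halves, and zero otherwise. Take $\delta$ to be a small multiple of $k^{-\beta}$. Then $t^2\le c/(ng^2)$, with $c$ as small as we like. Also $\Phi^{\rm sq}_c(W)\asymp k^{-2\beta}$, which is the claimed rate.

Use a Poisson number of vertices with mean $2n$, and reveal the half containing each vertex. The two copies in (4) then share this information. Let $\mathcal G$ be the event that each cube has at most $2g$ points.

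For the first half, let $M_{aa'}$ count the vertices with $u_i$ in cube $a$ and $u_i'$ in cube $a'$. Define $M'$ in the same way for the second half. All these counts are independent Poisson variables with mean $\lambda=g^2/n\lesssim1$. Put $Y=\sum M_{aa'}(M_{aa'}-1)$, and define $Y'$ likewise. When both copies satisfy $\mathcal G$,
$$\|M\|_{\rm op}\le2g,\qquad \|M\|_F^2\le2n+Y,\qquad Y\le4ng,$$
and the same holds for $M'$.

Regard each vertex pair across the halves as an edge joining its sign in $S$ to its sign in $S'$. This gives a bipartite multigraph with biadjacency matrix $M\otimes M'$. When we average (4) over the signs, only the even edge sets of this multigraph survive.

There are at most $2n(Y+Y')+YY'$ cycles of length two. For $l\ge2$, the number of cycles of length $2l$ is at most
$$\operatorname{tr}\big((MM^\top)^l\big)\operatorname{tr}\big((M'M'^\top)^l\big)\le(2g)^{4(l-1)}(2n+Y)(2n+Y').$$
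For small $c$ we have $16t^2g^4\le1/2$. Summing the geometric series, (5) bounds the average over signs by
$$\exp(128c^2+F+F'),\qquad F=c\Big(\frac{4Y}{g^2}+\frac{Y^2}{ng^2}\Big)\le\frac{8cY}{g},$$
where $F'$ is defined from $Y'$ in the same way.

For $j\le2g$, we have $e^{j(j-1)/(2g)}\le1+j(j-1)e^j/(2g)$. Multiplying over the $k^2$ entries of $M$ gives
$$\mathbb E\big[e^{Y/(2g)};\ \max M_{aa'}\le2g\big]\le(1+O(\lambda^2/g))^{k^2}\le e^{C_1g},$$
with $C_1$ independent of $c$.

If $Y\le8C_1g^2$, then $F=O(c)$. Otherwise, for $c\le1/32$, we have $F\le Y/(4g)\le Y/(2g)-2C_1g$. So this second case contributes at most $e^{-C_1g}=o(1)$ to the truncated expectation of $e^F$. The two halves are independent. Hence (4) is at most $1+O(c)+o(1)$, which is below $3/2$. ∎

### D.4 Proof of Proposition 3(iii)

Deleting edges independently turns a dense sample into a sparse one, so we may assume $\rho=1$.

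**Parameters.** Fix $\gamma>(2-8\beta)/(1+8\beta)$, and put $\lambda=n^{-\gamma}$. We will use an amplitude $\delta\asymp(\lambda/n)^\beta$ and a probability $\eta\asymp\delta^4$. By the choice of $\gamma$, the quantity $n^2\lambda\eta^2$ decays like a power of $n$. So does $n\lambda\eta$, since its square is $\lambda\cdot n^2\lambda\eta^2$. Choose integers $M$ and $\tau$, depending only on $\beta$ and $\gamma$, such that
$$n\lambda^M\to0,\qquad n\lambda\,\max\{n\lambda\eta,\ n^2\lambda\eta^2\}^{\tau-1}\to0. \tag{10}$$

Fix $J>M\tau$. Split $\{0,\dots,2^J-1\}$ into sets $\mathcal C_0$ and $\mathcal C_1$ by the parity of the binary digit sum, with $0\in\mathcal C_0$. Both sets have $q=2^{J-1}$ elements. The polynomial $\prod_{i<J}(1-z^{2^i})$ vanishes to order $J$ at $z=1$. This gives Prouhet's identities
$$\sum_{p\in\mathcal C_0}p^j=\sum_{p\in\mathcal C_1}p^j\qquad(0\le j<J). \tag{11}$$

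**The priors.** Under hypothesis $U\in\{0,1\}$, we create cells with labels and weights. For each nonzero $p\in\mathcal C_U$, take an independent Poisson number of cells, with mean $ne^{p\lambda}/(p\lambda)$. Each has label $p$ and weight $p\lambda$.

Add a background region of weight $Rn$ with label $*$, where $R=4^J2^d$. If $U=0$, add a second background region of weight $n$ with label $0$. With probability $1-o(1)$, each label in $\mathcal C_U$ has total weight $(1+o(1))n$. The sum of all weights is then $Z=(q+R+o(1))n$.

On this event there are at most $2qn/\lambda$ cells, each with weight at most $2^J\lambda$. By the choice of $R$, we can place them on a grid in $[0,1]^d$ as cubes of volume $\text{weight}/Z$. The background fills the rest.

Define $W$ by (3), with $\delta$ a small multiple of $(\lambda/n)^\beta$. Use independent uniform signs for pairs of distinct cells with the same label, and $S_{ab}=0$ otherwise. Then $W\in\mathcal W$. There are $q-1+U$ nonzero labels in $\mathcal C_U$, so
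$$\Phi_c^{\rm sq}(W)=\delta^2\Big(\int\psi^2\Big)^2\,\frac{q-1+U+o(1)}{(q+R)^2}.$$
The two hypotheses are thus separated by order $\delta^2\asymp n^{-2\beta(1+\gamma)}$. As $\gamma$ decreases to its lower limit, $2\beta(1+\gamma)$ tends to $6\beta/(1+8\beta)$. It remains to show that the two graph laws are at distance $o(1)$.

**Clusters.** Sample a Poisson number of vertices with mean $Z$. Equivalently, each cell or region receives a Poisson number of vertices with mean equal to its weight. This description also defines the graph on the exceptional event where the cells were not placed in the cube.

A *cluster* is the vertex set of a nonempty cell, or a single background vertex. Call it *large* if it has at least two vertices. By Poisson thinning, the numbers of clusters with label $p\in\mathcal C_U$ and size $j\ge1$ are independent Poisson variables with means
$$n(p\lambda)^{j-1}/j! , \tag{12}$$
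where $0^0=1$. In addition there is a Poisson number of singletons with label $*$, with mean $Rn$. By (10), all clusters have size at most $M$ with probability $1-o(1)$.

Reveal the clusters and the bump value $\psi_a(u_i)$ of each vertex. For a background vertex, reveal instead an independent value with the same law. Call this information $\Sigma$. The bump values are independent of $U$ and of the labels. Given $U$ and $\Sigma$, the labels of the clusters are independent.

Given $\Sigma$ and the labels, the edge sets between different pairs of clusters are independent, because they use different signs. Edges within a cluster are fair coins. An edge between two singletons is also a fair coin, since its sign has mean zero.

Consider any other pair $e$ of clusters, and let $B_e\in\{0,1\}$ indicate whether their labels agree. If $B_e=0$, the edges between them have the uniform law $Q_0$. If $B_e=1$, they have a law $Q_1$ obtained by averaging over one sign. The terms linear in $\delta$ cancel. So $Q_1/Q_0=1+O(\delta^2)$ when both clusters have size at most $M$. Choose $\eta\asymp\delta^4$ so that
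$$\sum_y\frac{(Q_1(y)-Q_0(y))^2}{\min\{Q_0(y),Q_1(y)\}}\le\eta$$
for all such pairs.

**Comparison with erasures.** Let $U$ be uniform. Define a second experiment, in which we see $\Sigma$ and each bit $B_e$ is revealed independently with probability $\eta$. Following Polyanskiy and Wu (2020), we show that it carries at least as much information about $U$, up to $o(1)$.

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The function
$$z\mapsto\eta\,\mathsf H(\mathrm{Ber}(z))-\mathsf H(zQ_1+(1-z)Q_0)$$
has second derivative at most $-4\eta+\eta$, so it is concave. Let $E_e$ denote the edges between the pair $e$, and let $O$ consist of $\Sigma$ and the observations at all other pairs. Given $O$ and $B_e$, the edges $E_e$ are independent of $U$. Jensen's inequality therefore gives
$$\mathsf I(U;E_e\mid O)\le\eta\,\mathsf I(U;B_e\mid O).$$
The right side is exactly the information gained by revealing $B_e$ with probability $\eta$. By the chain rule, we can replace the $E_e$ one at a time without decreasing the information about $U$. The event that some cluster exceeds size $M$ contributes $o(1)$.

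For a uniform bit, the mutual information tends to zero if and only if the total variation distance between the two conditional laws does. It therefore suffices to treat the second experiment.

**The second experiment.** Form a graph on the clusters whose edges are the pairs with revealed bits. Given $\Sigma$, this graph is independent of $U$ and the labels. No two singletons are adjacent in it.

A component with at least $\tau$ large clusters contains a tree with exactly $\tau$ large clusters and some number $j\le\tau-1$ of singletons. By (12), the expected number of such trees is at most a constant times
$$(n\lambda)^\tau n^j\eta^{\tau+j-1}=n\lambda\,(n\lambda\eta)^{\tau-1-j}(n^2\lambda\eta^2)^j .$$
This tends to zero by (10). So, with probability $1-o(1)$, the cluster sizes $j_1,j_2,\dots$ in every component satisfy $\sum_i(j_i-1)<J$.

By (11) and (12), the numbers of clusters of sizes at most $M$ have the same joint law under both hypotheses. We can thus couple $\Sigma$ and the graph of revealed pairs so that they agree with probability $1-o(1)$.

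It remains to compare the revealed bits. They are independent across components. Within a component, they depend only on which labels are equal. A cluster of size $j$ has label $p\in\mathcal C_U$ with probability proportional to $p^{j-1}$, and a singleton has label $*$ with weight $R$. By (11), the normalizing constants do not depend on $U$.

Apart from these constants, the probability of an equality pattern is a fixed symmetric polynomial in the $q$ elements of $\mathcal C_U$. Its degree is $\sum_i(j_i-1)<J$. By Newton's identities, it is a polynomial in the power sums (11). It therefore takes the same value under both hypotheses.

The two laws of the second experiment are thus at total variation distance $o(1)$, which completes the proof. ∎
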